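# Global Routing in Multilayer Grids with Polylogarithmic Additive Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that a fractional global routing can be made integral with an additive error that is polylogarithmic in the load and independent of the size of the chip. The routing graph is a full square grid with a fixed number of layers and with via edges. Each net has at most $p$ terminals and a single width, which is at most one. If the fractional loads are at most $U\ge2$, then for every $0<\epsilon\le1$ there are Steiner trees that exceed the fractional load of each edge, including each via edge, by $O(\epsilon^{-5/2}p\log^7(pU/\epsilon))$. The error of randomized rounding, in contrast, grows as $\sqrt U$. The weighted $L_1$ netlength increases by a factor of at most $1+\epsilon$, and no net is longer than $1+\epsilon$ times its longest fractional tree. The new trees need not occur in the fractional solution, and the additive term may be needed on any edge. In particular, the lexicographically optimal congestion map is attained by an integral routing up to this term.**

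***Index Terms*—Discrepancy, global routing, multicommodity flow, rounding, VLSI.**

## I. Introduction

Global routers with a performance guarantee work in two steps. They solve a linear program that packs Steiner trees fractionally, and they round its solution. The first step is well understood [1]–[3]. This paper is about the second.

Albrecht [1] proved that the lexicographically optimal fractional solutions all have the same congestion on each edge. He also observed that rounding, followed by some rerouting, comes very close to the fractional solution on real chips. We ask how close one can come in the worst case.

Let $U$ bound the fractional loads and let $m$ be the number of edges. The randomized rounding of Raghavan and Thompson [4] has additive error $O(\sqrt{U\log m}+\log m)$. The local lemma replaces $m$ by the size of the largest tree [5]. The rounding theorems of Beck and Fiala [6] and Karp *et al.* [7] give an error proportional to that size, and Bansal [8] combines such guarantees with those of randomized rounding. For long nets, none of these bounds falls below $\sqrt U$.

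Constant additive error is possible for a single source [9], for rings [10], and for outerplanar graphs [11], [12]. Constant multiplicative error is known for certain uncrossed planar flows [13]. Kleinberg and Tardos [14] and Rabani [15] give multiplicative guarantees for path problems on the plane mesh. None of this covers the graph used in [1], which has horizontal and vertical layers joined by capacitated vias. That graph is not planar, so two crossing wires cannot exchange their continuations for free.

We prove that in this graph, for nets with a bounded number of terminals, the error is polylogarithmic in $U$. It does not depend on the size of the grid, the number of nets, or their lengths. Lengths are preserved up to a factor $1+\epsilon$. The result is asymptotic, and its constants are too large for present-day capacities.

The main idea is to round the *ends* of paths while the paths themselves stay fractional. Suppose a square of side $s$ contains $O(s^2)$ ends. A choice that looks random then disturbs the traffic by about $s$ units. The disturbance can be repaired along a few grid lines, and there are $s$ possible positions for these lines. A fractional routing can average over all the positions, so little load is added to any one edge. Where the ends are denser, there are enough variables to preserve the loads exactly.

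Several tools are borrowed. Randomly shifted grids are used as by Arora [16], and paths are split at nested separators as by Cohen [17]. The repair is a hierarchical matching in the spirit of Ajtai, Komlós, and Tusnády [18], carried out on a $k$-d tree [19]. The selection combines the counting argument of [6] with the potential method of Levy, Ramadas, and Rothvoss [20]. Routing long connections between subsquares first goes back to [14] and [15].

Section II states the result. Section III describes the repair, and Section IV the selection of the ends. Section V rounds short connections, and Section VI reduces arbitrary nets to short connections. Section VII draws the consequences for the objectives of [1].

## II. Problem Formulation

The chip consists of $n\times n$ *tiles*, $n\ge2$. The *layered grid* $G=(V,E)$ has one vertex for each tile and each of $h$ layers. *Via edges* join consecutive layers in every tile. Each layer has all horizontal *wire edges* between adjacent tiles, or all vertical ones, or both. Each direction occurs in some layer. Constants in the $O$-notation depend only on $h$.

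The $L_1$ length $l(\cdot)$ of a tree or walk is its number of wire edges, counted with multiplicity. Vias have length zero.

Net $i$, for $i=1,\dots,k$, has at most $p$ terminals, where $p\ge2$. It has a width $0<w_i\le1$ and a weight $g_i\ge0$. A *fractional routing* assigns numbers $x_{i,T}\ge0$ with $\sum_Tx_{i,T}=1$ to the Steiner trees of each net. Its load is
$$f(e):=\sum_{i,T:\,e\in T}w_ix_{i,T}.$$

*Theorem 1:* Let $x$ be a fractional routing in a layered grid with $f(e)\le U$ for all $e$, where $U\ge2$. Let $0<\epsilon\le1$. Then there are Steiner trees $S_1,\dots,S_k$ for the nets and a number
$$\Delta=O\!\left(\epsilon^{-5/2}\,p\,\log^7(pU/\epsilon)\right)$$
such that
$$\sum_{i:\,e\in S_i}w_i\le f(e)+\Delta\qquad\text{for all }e\in E,\tag{1}$$
$$l(S_i)\le(1+\epsilon)\max\{l(T):x_{i,T}>0\}\qquad\text{for all }i,\tag{2}$$
$$\sum_ig_i\,l(S_i)\le(1+\epsilon)\sum_{i,T}g_i\,l(T)\,x_{i,T}.\tag{3}$$

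No method that merely picks trees from the support of $x$ can achieve (1). To see this, take a Hadamard matrix $H$ of order $k$ and a diagonal chain of $k$ unit squares. Net $i$ has width one and two paths along the chain, each with value $1/2$. The first passes square $j$ on the side given by $H_{ij}$, and the second passes on the opposite side. Every choice $\xi\in\{-1,1\}^k$ has $\|H^{\mathsf T}\xi\|_\infty\ge\sqrt k$. Hence some load increases by at least $\sqrt k/2$, although all fractional loads are at most $k$.

We use the following terms. If walks are given nonnegative *masses*, their *load* on an edge is the total mass traversing it. A *link* is a width of at most one together with a probability distribution on walks. The mass of each of these walks is the width times its probability. The length of a link is that of its longest walk. Shortening a walk to a path increases neither load nor length.

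We fix the following parameters, where $A$ is a sufficiently large constant:

- $j_0$ is the least integer with $2^{j_0}\ge ApU/\epsilon$;
- $\Lambda:=2h\,2^{20j_0}$;
- $D:=\lceil\log_2(p\Lambda)\rceil$, so that $D=O(\log(pU/\epsilon))$;
- $\theta$ is the largest power of $1/2$ with $\theta\le\epsilon/(100D)$.

A path or link is *short* if its length is at most $\Lambda$.

## III. Rerouting After a Change of Masses

Suppose the masses of some paths change from $\mu$ to $\nu$. We show that if the ends of the paths are sparse and the change passes certain tests, then $\nu$ can be routed fractionally in nearly the space occupied by $\mu$.

For a multiset $\tau$ of paths, $|\tau|$, $\mu(\tau)$, and $\nu(\tau)$ count multiplicities.

*Lemma 1:* Let $\mathcal P$ be a family of short paths such that each vertex is an end of at most $C$ of them, where $C=O(p)$. There are $O(|\mathcal P|\Lambda D)$ multisets of paths, called *tests*, with the following property. They depend on no masses, and each contains any path at most twice.

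Let $\mu,\nu\ge0$ be masses with
$$|\nu(\tau)-\mu(\tau)|\le K\sqrt{|\tau|}\qquad\text{for every test }\tau.\tag{4}$$
Then each $P\in\mathcal P$ can be replaced by a distribution on walks that have the same ends and length at most $(1+9\theta)l(P)$. Weighted by $\nu$, these walks have load at most that of $\mu$ plus
$$O\!\left(K\sqrt C\,D^{3/2}\theta^{-5/2}\right).\tag{5}$$
The additional load occurs only within distance $O(\Lambda)$ of the ends of the paths.

*Proof:* Let $R$ be the largest power of two with $R\le\min\{\Lambda,n\}$. We construct one routing for each *shift* $\omega\in\{0,\dots,R-1\}$ and take the average.

For a power of two $s\le R$, the *$s$-frame* consists of the tiles with a coordinate congruent to $\omega$ modulo $s$. For $s\le1$ it consists of all tiles. The frames are nested. Any tile lies on the $s$-frame for at most a fraction $2/s$ of the shifts.

*Splitting the paths.* Let $P$ run from $a$ to $b$. Let $s^*$ be the largest power of two $s\le\min\{R,\max\{1,l(P)\}\}$ such that $P$ meets the $s$-frame. For $1\le s\le s^*$, let $a_s$ and $b_s$ be the first and last vertices of $P$ on the $s$-frame. Split $P$ into the *hops*
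$$P[a_s,a_{2s}]\ \text{ and }\ P[b_{2s},b_s]\quad(s<s^*),\qquad P[a_s,b_s]\quad(s=s^*).$$
We call $s$ the *scale* of the hop. Its *anchor* is $b$ for the second kind of hop and $a$ otherwise.

Both ends of a hop of scale $s$ lie on the $s$-frame. They are also within distance $2s$ of the anchor in each coordinate. For $s<s^*$, this holds because a walk cannot get farther without meeting the $2s$-frame. For $s=s^*$, either $P$ misses the $2s$-frame, or $2s>l(P)$, or $2s>\min\{\Lambda,n\}$.

*Classes.* For each scale $s$, partition the grid into blocks of side at most $s$ in the usual way, independently of $\omega$. A *group* consists of the hops of scale $s$ anchored in one block. It has $O(Cs^2)$ hops, whose ends lie on $O(1)$ frame lines within a square of side $5s$.

Cover these lines by $O(1/\theta)$ straight *bars* of at most $\lceil\theta s\rceil$ tiles, and assign each tile to one bar. Tiles of the same bar are at distance at most $\theta s$.

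Divide the group into *classes* according to the bar of the first end, the bar of the last end, and the length. The lengths in one class are all zero or all in one interval $[(1+\theta)^r,(1+\theta)^{r+1})$. There are $O(D/\theta^3)$ classes $Z$, so the Cauchy–Schwarz inequality gives
$$\sum_Z\sqrt{|Z|}=O\!\left(s\sqrt{CD}\,\theta^{-3/2}\right).\tag{6}$$

*Tests.* Order the vertices of each bar by position, and within a tile by layer. Split each class into two nearly equal halves by the order of the first ends. Split each half by the order of the last ends, and continue alternately down to single hops. Ties are broken arbitrarily.

Every node of the resulting binary trees, for every shift, gives a test: the multiset of paths to which its hops belong. A path has at most two hops of each scale. This gives the stated number of tests and the stated multiplicities.

*Matching.* Give each hop of $P$ the demand $\nu_P$ and the supply $\mu_P$. In the tree of a class, proceed from the leaves to the root. At each node, match as much of its remaining demand and supply as possible.

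The amount left at a node $\tau$ is $|\nu(\tau)-\mu(\tau)|$. By (4), at most $K\sqrt{|\tau|}$ is matched at an inner node $\tau$. At most $K\sqrt{|Z|}$ demand is left at the root of class $Z$.

Suppose demand of a hop $Q$ is matched to supply of a hop $Q'$. Route it along the first bar to the first end of $Q'$, then along $Q'$, and then along the second bar to the last end of $Q$. We call the two added paths, with the vias they need, *connectors*. A connector between equal vertices is empty. The new walk has length at most $(1+\theta)l(Q)+2\theta s$. The hops $Q'$ together carry at most the load of $\mu$.

Demand left at a root is routed on the $\theta s$-frame. Any two tiles of that frame are joined within it by a path that is at most $2\theta s$ longer than their $L_1$ distance. No detour is needed if $\theta s\le1$.

For $l(P)\ge1$, the scales of the hops of $P$ sum to at most $4l(P)$. Concatenating the replacements therefore gives walks of length at most $(1+9\theta)l(P)$. For $l(P)=0$, all replacements stay in one tile.

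*Load of the connectors.* A nonempty connector touching a given tile spans one of the at most $h+1$ gaps next to that tile's vertices in the order of the bar. Fix such a gap in the first bar of a class $Z$. The second bar is symmetric.

A connector created at a node can span the gap only if the node has first ends on both sides of it. When a node is split by first ends, at most one child has this property. Hence at most $2^{\lceil d/2\rceil}$ nodes of depth $d$ have it. An inner node of depth $d$ has at most $2|Z|/2^d$ hops, and the depth is $O(D)$. The class therefore contributes at most
$$\sum_d2^{\lceil d/2\rceil}K\sqrt{2|Z|/2^d}=O\!\left(KD\sqrt{|Z|}\right).$$

*Averaging.* Each tile is affected by $O(1)$ groups of each scale. By (6), the connectors of scale $s$ add $O(KDs\sqrt{CD}\,\theta^{-3/2})$, and they do so only on the $s$-frame. The unmatched demand adds $O(Ks\sqrt{CD}\,\theta^{-3/2})$, and it does so only on the $\theta s$-frame.

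The average over the shifts is thus
$$O\!\left(K\sqrt{CD}\,\theta^{-3/2}(D+1/\theta)\right)$$
for each scale. There are $O(D)$ scales, and $D\le1/\theta$. This proves (5). ■

## IV. Selecting the Ends of the Paths

We now remove the assumption that the ends are sparse, and show how to satisfy the tests.

Consider a set of *items*. Each has a width $w\le1$ and a probability distribution $x$ on finitely many *options*. An option $o$ consists of:

- a list of at most $q$ short paths, where $1\le q\le4p$;
- a nonnegative *side vector* $a_o$ with $\|a_o\|_1\le B$;
- a cost.

Each path of option $o$ has mass $wx_o$. Paths in different options are regarded as distinct.

*Lemma 2:* One option can be selected for each item so that the following hold.

1. The selected cost is at most the expected cost under $x$.
2. The sum of the selected side vectors exceeds $\sum_ox_oa_o$ by at most $8B$ in each coordinate.
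3. Each selected path $P$ can be replaced by a link that has the width of its item, the ends of $P$, and length at most $(1+9\theta)l(P)$. The load of these links is at most the original load plus $O(qD^{7/2}\theta^{-5/2})$.

When all lists are empty, this is the familiar rounding of [6] and [7].

*Proof:* Put $\delta:=1/(24q)$ and $C:=24/\delta$. We move $x$ in steps until it is integral. An option is *alive* while $0<x_o<1$, and so are its paths. Only alive options are changed.

Partition the grid into blocks of side $\Lambda$, and assign each path to the block of its first vertex. The *window* of a block is the subgrid within distance $\Lambda$ of it. It contains all paths assigned to the block and has $O(\Lambda^2)$ vertices.

Each window imposes homogeneous linear equations on the next step. We describe them for one window $W$. Let $z$ be the vector of masses of its paths, and let $u$ be the change of $z$ in the step.

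*The crowded period.* As long as $W$ has more than $C|V(W)|$ alive paths, it requires their load on every edge to stay constant. These are at most $3|V(W)|$ equations.

*Phases.* Afterwards, $W$ runs through phases. A phase that starts with $F_W$ alive paths ends when fewer than $F_W/2$ remain. If a phase would start with $F_W<2/\delta$, the window is instead *released* and imposes no further equations. There are $O(D)$ phases.

Each path has a subpath called its *core*, which is initially empty. Edges of the path outside the core are *rigid*. At the start of a phase, the cores grow as follows.

First erase all marks, and put a mark on both ends of every nonempty core of an alive path. Call a vertex *open* if it has fewer than $C$ marks, and *closed* otherwise. Then treat the alive paths one at a time. If a path has open vertices, mark its first and its last open vertex. Enlarge its core to the smallest subpath containing these two vertices and the old core.

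By induction over the phases, no vertex has more than $C+1$ marks. There are at most $4F_W$ marks, so at most $4F_W/C$ vertices are closed. Every rigid edge of an alive path has a closed end.

Each core has gained at most two subpaths. Together these form the *batch* of the phase. Their ends carry marks, so Lemma 1 applies to the batch with $O(C)$ ends per vertex.

A test $\tau$ of the batch defines a vector $b_\tau$, which counts how often subpaths of each original path occur in $\tau$. Its entries are at most four, so $\|b_\tau\|_2\le2\sqrt{|\tau|}$. Let $\hat b_\tau$ be the corresponding unit vector, and let $z^\tau$ be the value of $z$ when the batch was formed. Summing over all tests of $W$ created so far, define
$$\phi_\tau:=\cosh\!\left(\sqrt\delta\,\langle\hat b_\tau,z-z^\tau\rangle\right),\qquad \Phi:=\sum_\tau\phi_\tau,\qquad H:=\sum_\tau\phi_\tau\hat b_\tau\hat b_\tau^{\mathsf T}.$$

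During the phase, the window requires the following.

- (a) For each edge at a closed vertex, the total mass of the paths on which it is rigid stays constant.
- (b) The vector $u$ is orthogonal to $\nabla\Phi$ and to $z-z^0$, where $z^0$ is the value of $z$ at the start of the phase.
- (c) The vector $u$ is orthogonal to all eigenvectors of $H$ with eigenvalue greater than $\Phi/(\delta F_W)$.

Degrees in $G$ are at most six, and $H$ has trace $\Phi$. The number of equations is therefore at most
$$24F_W/C+2+\delta F_W\le3\delta F_W.$$
At every time, then, a window imposes at most $6\delta$ equations per currently alive path.

*A step.* Let $F>0$ be the number of alive options. The windows impose at most $6\delta qF=F/4$ equations. We also keep the total probability of each item constant, which takes at most $F/2$ equations.

Finally, we keep coordinate $r$ of $\sum_ox_oa_o$ constant as long as $\sum_{o\text{ alive}}a_o(r)>8B$. There are fewer than $F/8$ such coordinates.

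There are fewer than $F$ equations in all, so a nonzero direction satisfies them. Choose its sign so that the cost does not increase. Move as far as possible subject to $x\ge0$ and to $\sqrt\delta\,\|u\|_2\le1$ in every window that is in a phase.

By (b), the steps of one phase of $W$ satisfy
$$\sum\|u\|_2^2=\|z-z^0\|_2^2\le F_W.\tag{7}$$
Each step either makes an option integral or adds $1/\delta$ to one of these sums. Hence the process ends after polynomially many steps.

Statement 1 is now clear. Statement 2 holds because a coordinate can increase by at most $8B$ once it is no longer kept constant.

*The tests.* For $|\beta|\le1$ we have
$$\cosh(\alpha+\beta)\le\cosh\alpha+\beta\sinh\alpha+\beta^2\cosh\alpha.$$
By (b) and (c), a step increases $\Phi$ by at most
$$\delta\,u^{\mathsf T}Hu\le\Phi\|u\|_2^2/F_W.$$
By (7), a phase multiplies $\Phi$ by at most $\exp(1)$. A new test adds one to $\Phi$. The window has $2^{O(D)}$ tests and $O(D)$ phases, so $\Phi\le2^{O(D)}$ until it is released.

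Up to that time, therefore, $|\langle\hat b_\tau,z-z^\tau\rangle|=O(D/\sqrt\delta)$. After the release, $z$ moves by at most $\sqrt{2/\delta}$ in Euclidean norm. Thus every batch satisfies (4) with $K=O(D\sqrt q)$. Here $\mu$ gives the masses when the batch was formed, and $\nu$ gives the final masses.

*The load.* Keep the rigid parts of the selected paths, and reroute each batch by Lemma 1. Concatenation gives links of the required length.

For a path $P$ of $W$ and an edge $e$ of $P$, let $\bar z_P(e)$ be the mass of $P$ when $e$ entered its core. If $e$ never did, let it be the final mass. Apart from the terms (5), the new load on $e$ is at most $\sum_P\bar z_P(e)$.

This sum differs from the original load only through changes of mass that occurred while $e$ was rigid. Before the release, these changes cancel in every step. After the release, they total less than $2/\delta$.

Each of the $O(D)$ batches adds $O(qD^{5/2}\theta^{-5/2})$ by (5). Each edge is affected by $O(1)$ windows. This proves statement 3. ■

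## V. Rounding Short Links

*Lemma 3:* Consider short links such that all walks of a link have the same ends. Each link can be replaced by a single walk with these ends, whose length is at most $(1+9\theta)^D$ times the length of the link. The load increases by $O(D^{9/2}\theta^{-5/2})$.

*Proof:* Suppose all links have length at most $t$, where $12\le t\le\Lambda$. Shorten each walk to a path, and cut it into at most four paths of length at most $\lceil t/4\rceil$. Apply Lemma 2 with the links as items, their walks as options, and $q=4$.

Each link becomes a chain of at most four links with fixed ends. The total length of the chain is at most $1+9\theta$ times the length of the old link. Each new link has length at most
$$(1+9\theta)(t/4+1)\le t/2.$$
The load increases by $O(D^{7/2}\theta^{-5/2})$.

After at most $D$ such rounds, all lengths are below 12. A path of such a length has $O(1)$ edges. Apply Lemma 2 once more, with empty lists and with the incidence vectors of the paths, multiplied by their widths, as side vectors. This adds $O(1)$ to each load. ■

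## VI. Reducing Arbitrary Nets to Short Links

Halving all the way down from the size of the chip would incur an error in each of $\log n$ rounds. To avoid this, we first locate the junctions of a long net only roughly. The errors then form a geometric series.

Put $\ell_j:=2^{10j}$ and $\sigma_j:=2^{9j}$. We may assume that $n=\sigma_J$ for some $J$. Otherwise, enlarge the grid to the next such size, route there, and fold the result back by repeated reflection in both coordinates. Folding preserves the lengths of walks, and each edge has $O(1)$ preimages.

For $j\le J$, the grid is partitioned into *$j$-squares* of side $\sigma_j$.

The *end density* of a family of walks is the largest total mass of walk ends in one tile. An *L-path* consists of one horizontal and one vertical run, with the necessary vias. If an L-path of length at most $d$ touches a tile, it has an end in the same row or column within distance $d$. Hence, for $d\ge1$,
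$$\text{L-paths of length at most }d\text{ and end density }\rho\text{ have load }O(d\rho).\tag{8}$$

The *$j$-type* of a walk $P$ consists of the $j$-square of its first end, the $j$-square of its last end, and $\lfloor l(P)/\sigma_j\rfloor$.

*Lemma 4:* Consider a family of walks with masses, all of length at most $5\ell_{j+1}$. Suppose some of them are selected with widths, and the selected width of each $j$-type exceeds its mass by at most $4^j$.

Then each selected walk $P$ can be replaced by a link of the same width and of length at most $l(P)+4\sigma_j$, whose walks start and end in the same $j$-squares as $P$. Compared with the given family, the load increases by $O(2^{-3j})$ and the end density by $O(2^{-13j})$.

*Proof:* Let a type have mass $\mu$ and selected width $\nu>0$. With probability $\min\{1,\mu/\nu\}$, each of its links uses a walk of that type, chosen in proportion to mass. Otherwise it uses an L-path between uniformly random tiles of the two squares.

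The first case uses no walk beyond its mass. In the second case, each type contributes mass at most $4^j$, and each square occurs in $O(2^{3j})$ types. The L-paths therefore have end density $O(2^{5j}/\sigma_j^2)=O(2^{-13j})$. Their length is $O(\ell_j)$, so (8) bounds their load. ■

*Proof of Theorem 1:* In every tree of the support, repeatedly remove leaves that are not terminals. Split the remainder at terminals and branch vertices into at most $2p$ paths.

*Initial cuts.* Choose $r$ uniformly from $\{0,\dots,\ell_J-1\}$. For each path $P$ and each $j$ with $j_0\le j\le J$ and $4\ell_j\le l(P)$, cut $P$ after $\ell_j+(r\bmod\ell_j)$ wire edges, counted from either end. These are its two *$j$-cuts*.

Uncut paths and the two outermost parts of cut paths are called *local*. They have length at most $\Lambda/2$. This includes the case $J<j_0$, in which every path has length at most $hn^2$.

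A part between a $j$-cut and a $(j+1)$-cut has *level* $j$. The middle part has the level of the two cuts that bound it. If that level is $J$, we replace the middle part by an L-path between its ends.

The wire edges at a tile have total load $O(U)$. The $j$-cuts in a tile therefore have mass $O(U/\ell_j)$. Parts of level $j$ have end density $O(U/\ell_j)$ and length at most $4\ell_{j+1}$. By (8), the L-paths just introduced add load $O(U2^{-J})$.

*Initial selection.* Apply Lemma 2 with the nets as items and the pairs $(T,r)$ as options. The list of an option consists of its local paths, so we can take $q=4p$. Its cost is $g_il(T)$. Its side vector has the following entries:

- for each part of level $j$, a contribution $w_i2^{-j}$ to the coordinate of its $j$-type;
- for each $j_0$-cut, a contribution $w_i$ to a coordinate representing its row within its $j_0$-square.

We have $B=O(p)$. The selected width of each $j$-type thus exceeds its mass by at most $O(p)2^j\le4^j$. Apply Lemma 4 at every level.

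Let $T_i$ be the tree selected for net $i$. Each of its paths has now become a chain of links. The *local links* have fixed ends and are short. The links of level $j$ have ends in prescribed $j$-squares.

Call the junction of two consecutive links a *pin*. A pin arising from a $j$-cut is placed in the $j$-square of that cut and is *tied* at level $j$. At lower levels it is *free*. Pins created later are always free.

*Descending through the levels.* We process $j=J,J-1,\dots,j_0$. When level $j$ is reached, the following will hold:

- every link of level $j$ has its ends in the $j$-squares of its two pins;
- these links have length $O(\ell_j)$ and end density $\rho_j=O(U/\ell_j)$;
- all nonlocal links together have load at most $2U$.

For $j>j_0$, perform three operations.

(i) *Move the pins.* A tied pin goes to the $(j-1)$-square of its cut. There it meets the end of an initial link of level $j-1$. The total width of tied pins in such a square is therefore $O(U/\ell_{j-1})\sigma_{j-1}^2$.

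Give each free pin the total width of its two links, which is at most two. Distribute the free pins of each $j$-square among its $(j-1)$-squares, always choosing one with the least total so far. Each subsquare receives at most $\rho_j\sigma_{j-1}^2+2$.

Extend every walk of level $j$ at both ends by L-paths to uniformly random tiles in the new squares of its pins. The new end density is at most $\rho_j+O(U/\ell_{j-1})$. By (8), the load increases by $O(U2^{-j})$.

(ii) *Cut the walks.* Cut each extended walk after every $\ell_{j-1}$th wire edge, starting from a uniformly random offset. This gives $O(1)$ parts per walk. The loads are $O(U)$, so the end density increases by $O(U/\ell_{j-1})$.

(iii) *Select.* For each link, select one walk and one offset by Lemma 2. Use empty lists, and let the side vectors record the width of the parts of each $(j-1)$-type. The excess per type is $O(1)\le4^{j-1}$. Place a new pin in the square of each selected cut, and apply Lemma 4.

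The resulting links join the initial links of level $j-1$. We obtain
$$\rho_{j-1}\le\rho_j+O(U/\ell_{j-1}),$$
which maintains the density bound by geometric summation. The total increase in the load of the nonlocal links is
$$\sum_{j\ge j_0}O(U2^{-j})\le1$$
if $A$ is large enough. This maintains the load bound.

*Fixing the pins.* At level $j_0$, put each tied pin on the vertex of its cut, where the adjacent local link ends. By the side constraints of the initial selection, these pins have total width $O(p)$ in each row of a $j_0$-square.

Distribute the free pins of each square greedily among its rows, and put each on any vertex of its row. A row receives at most $\rho_{j_0}\sigma_{j_0}+2=O(1)$.

Join every pin to the ends of its nonlocal walks by L-paths that leave the pin horizontally. The horizontal runs add load $O(p)$. The vertical runs lie in the columns of the walk ends, so they add $O(\rho_{j_0}\sigma_{j_0})=O(1)$. The same bounds cover the vias. All links now have fixed ends and are short.

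*Lengths.* Consider one path $P$ of $T_i$, and let $N_j$ be the number of its links of level $j$. We have $N_j=0$ unless $4\ell_j\le l(P)$. As long as the chain has total length at most $2l(P)$,
$$N_{j-1}\le2N_j+2+2l(P)/\ell_{j-1}.$$
Hence $N_j=O(l(P)/\ell_j)$.

Lemma 4 and the extensions add $O(\sigma_j)$ to the length of each link of level $j$. The total increase is
$$\sum_{j\ge j_0}O(N_j\sigma_j)=O(2^{-j_0})\,l(P)\le\epsilon\,l(P)/4.$$
The local links have grown by a factor of at most $1+9\theta$. In particular, the bound $2l(P)$ holds throughout.

*Final rounding.* Apply Lemma 3 to all links. The walks belonging to net $i$ form a connected graph that contains its terminals. Let $S_i$ be a Steiner tree in this graph. Then
$$l(S_i)\le(1+\epsilon/4)(1+9\theta)^{D+1}\,l(T_i)\le(1+\epsilon)\,l(T_i).$$
This proves (2). Together with statement 1 of Lemma 2 for the initial selection, it proves (3).

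The total increase of any load is
$$O\!\left(pD^{7/2}\theta^{-5/2}+D^{9/2}\theta^{-5/2}\right)=O\!\left(\epsilon^{-5/2}(p+D)D^6\right),$$
which proves (1). ■

## VII. Lexicographic Order and Total Netlength

Let each edge have a capacity $c(e)>0$. Its *relative congestion* $\lambda(e)$ is its load divided by $c(e)$.

Consider the fractional routings whose congestion vector, sorted in nonincreasing order, is lexicographically minimal. By [1, Theorem 3], they all have the same congestion $\lambda^*(e)$ on each edge. No integral routing has a lexicographically smaller vector.

*Corollary 1:* For the graphs and nets of Section II, put $U:=\max\{2,\max_e\lambda^*(e)c(e)\}$. There is an integral routing with
$$\lambda(e)\le\lambda^*(e)+\frac{O(p\log^7(pU))}{c(e)}\qquad\text{for every }e\in E.$$

*Proof:* Apply Theorem 1 with $\epsilon=1$ to a lexicographically minimal fractional routing. ■

Bounds on the lengths of critical nets and a target for the weighted netlength can be imposed together.

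*Corollary 2:* For the graphs and nets of Section II, let all capacities be at most $U$, where $U\ge2$. Suppose a fractional routing respects the capacities, has weighted netlength at most $L$, and uses for net $i$ only trees of length at most $L_i$. Then, for $0<\epsilon\le1$, some integral routing has

- load at most $c(e)+O(\epsilon^{-5/2}p\log^7(pU/\epsilon))$ on every edge $e$;
- weighted netlength at most $(1+\epsilon)L$;
- length at most $(1+\epsilon)L_i$ for every net $i$.

*Proof:* These are (1), (3), and (2), respectively. ■

## VIII. Conclusion

In a full square grid with a fixed number of layers, and for nets with boundedly many terminals, the linear programming relaxation of global routing is accurate up to polylogarithmically many wires per edge. This includes via edges, holds for every chip size, and costs only a factor $1+\epsilon$ in length for any fixed $\epsilon$.

The proof uses spare capacity throughout the grid, so it does not cover edges that must remain completely blocked. It also assumes that a net has the same width on all edges. We do not know whether the additive error in layered grids can be made independent of $U$.

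## References

[1] C. Albrecht, "Global routing by new approximation algorithms for multicommodity flow," *IEEE Trans. Computer-Aided Design*, vol. 20, pp. 622–632, 2001.

[2] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Comput.*, vol. 37, pp. 630–652, 2007.

[3] D. Müller, K. Radke, and J. Vygen, "Faster min-max resource sharing in theory and practice," *Math. Program. Comput.*, vol. 3, pp. 1–35, 2011.

[4] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, pp. 365–374, 1987.

[5] A. Srinivasan, "An extension of the Lovász local lemma, and its applications to integer programming," *SIAM J. Comput.*, vol. 36, pp. 609–634, 2006.

[6] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, pp. 1–8, 1981.

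[7] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, pp. 113–129, 1987.

[8] N. Bansal, "On a generalization of iterated and randomized rounding," in *Proc. 51st ACM Symp. Theory of Computing*, 2019.

[9] Y. Dinitz, N. Garg, and M. X. Goemans, "On the single-source unsplittable flow problem," *Combinatorica*, vol. 19, pp. 17–41, 1999.

[10] A. Schrijver, P. Seymour, and P. Winkler, "The ring loading problem," *SIAM J. Discrete Math.*, vol. 11, pp. 1–14, 1998.

[11] D. Alemán-Espinosa and N. Kumar, "Unsplittable multicommodity flows in outerplanar graphs," arXiv:2505.13635, 2025.

[12] D. Alemán Espinosa and N. Schlomberg, "Pinning on tight cuts: Improved algorithm and bounds for unsplittable multicommodity flows in outerplanar graphs," arXiv:2606.04456, 2026.

[13] C. Chekuri, G. Naves, J. Poremba, and F. B. Shepherd, "Uncrossed multiflows and applications to disjoint paths," arXiv:2511.00254, 2025.

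[14] J. Kleinberg and É. Tardos, "Disjoint paths in densely embedded graphs," in *Proc. 36th Symp. Foundations of Computer Science*, 1995.

[15] Y. Rabani, "Path coloring on the mesh," in *Proc. 37th Symp. Foundations of Computer Science*, 1996.

[16] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, pp. 753–782, 1998.

[17] E. Cohen, "Efficient parallel shortest-paths in digraphs with a separator decomposition," *J. Algorithms*, vol. 21, pp. 331–357, 1996.

[18] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, pp. 259–264, 1984.

[19] J. L. Bentley, "Multidimensional binary search trees used for associative searching," *Commun. ACM*, vol. 18, pp. 509–517, 1975.

[20] A. Levy, H. Ramadas, and T. Rothvoss, "Deterministic discrepancy minimization via the multiplicative weight update method," in *Proc. 19th Conf. Integer Programming and Combinatorial Optimization*, 2017.
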